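# On Practicing Every Match: Ambiguity Is the Exact Price of Learning Concepts via Interpreting

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that parses its input with its current concepts, and then learns from the parse, risks making its early mistakes permanent. We give a local moving-average rule for Prediction Games under which the past has a bounded effect on cost. Every concept that matches the input practices predicting what follows, whether or not it belongs to the winning interpretation. On every input stream and in every time window, the learner pays at most the cost of any interpretation chosen in hindsight, plus the *ambiguity* of that interpretation, plus an overhead that can be made negligible. Ambiguity measures how often a concept matches without being meant. Its coefficient in the bound is 1, and unless P = NP, no polynomial-time algorithm attains a smaller coefficient on all concept networks. We apply the bound to deciphering. When any text is encoded by a random variable-length code with logarithmic redundancy, the rule comes close to the character-level cost. For Markov text with random line ends, it also finds nearly all the character boundaries.

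> "Could the young but realize how soon they will become mere walking bundles of habits, they would give more heed to their conduct while in the plastic state." (James, 1890)

## 1. Introduction

In **Prediction Games** (PGs), a network of concepts, each both a predictor and a target of prediction, is learned by repeatedly interpreting unsegmented input. Madani's paper on learning perceptual concepts via interpreting, cited below as [M], formalizes interpretation as Stop-N-Go cost minimization and analyzes the optimum for single-symbol concepts. It leaves open two questions about learning itself:

1. (early errors) Under what conditions does a learner keep making progress despite the wrong concepts and boundaries it acquired earlier?
2. (deciphering) If a text is re-encoded in a lower-level alphabet, can the learner regain the original characters and the character-level cost?

Both questions concern a feedback loop. The network decides which concepts are active, and only active concepts learn. We open the loop:

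> *A concept should practice wherever it could have been used.*

This yields a global guarantee for a nonconvex learning problem, with no generative assumption on the data (Theorem 1). The guarantee identifies the condition sought in the first question, namely that some good interpretation have low ambiguity. No efficient algorithm improves on it in general, even with the whole corpus in hand (Theorem 2). Composing concepts removes the condition at a small cost per symbol (Corollary 2). Theorem 3 addresses the second question.

Section 2 describes the learner, Sect. 3 gives the main results, and Sect. 4 treats deciphering. We then discuss related work and conclude. Proofs are in the appendix, and all logarithms are natural.

## 2. An Overview of the Learner

### 2.1 Concepts (Nodes) and Edges

Fix a finite alphabet $\mathcal A$. A **network** has finitely many concepts and two helper nodes, *start* and *stop*. Every node $u\neq stop$ has a finite nonempty set $E(u)$ of out edges. Each edge $e$ carries a fixed **match model** $g_e$, a distribution over finitely many pairs $(z,v)$. The pair means: read the string $z\in\mathcal A^+$, then move to $v$, a concept or *stop*. Match models can express exact, approximate, overlapping and disjunctive matches. A **policy** $Q$ assigns a distribution to each $E(u)$. Only the policy is learned.

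Our main example is the **n-gram network**, with parameters $\ell$ and $\theta\in(0,1)$. Its concepts are the nonempty strings of length at most $\ell$. From *start* and from each concept there is an edge to every concept $v$. This edge reads $v$, then moves to *stop* with probability $\theta$ and to $v$ otherwise.

### 2.2 Interpreting an Episode (a String)

An episode is a nonempty string. A **chain** from $u$ for a string $x$ is a sequence of steps $(e_j,z_j,v_j)$, $1\le j\le k$, with $e_1\in E(u)$, $e_{j+1}\in E(v_j)$, $v_k=stop$, $z_1\cdots z_k=x$, and all $g_{e_j}(z_j,v_j)>0$. Its weight is $\prod_j Q(e_j)g_{e_j}(z_j,v_j)$.

Let $\beta_u(x)$ be the total weight of these chains. Set $\beta_{stop}(x)=1$ if $x$ is empty and $0$ otherwise. Then

$$\beta_u(x)=\sum_{e\in E(u)}Q(e)\beta_e(x),\qquad \beta_e(x)=\sum_{(z,v):\,x=zx'}g_e(z,v)\,\beta_v(x'). \tag{1}$$

The learner's cost on episode $s$ is its surprisal,
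$$\mathrm{cost}_Q(s)=-\log\beta_{start}(s).$$
This sums over chains, whereas Stop-N-Go charges for the cheapest interpretation. We return to that cost in Sects. 3.3 and 4.

### 2.3 How the Learner Practices

In each round the learner receives an episode $s$ and pays its cost. Let $x_i$ be what remains of $s$ after $i$ symbols. Some pairs $(u,i)$ with $\beta_u(x_i)>0$ are **cued**, meaning that $u$ practices on $x_i$. Any cueing method is allowed. In the n-gram network we use **match cues**: *start* is cued at $0$, and a concept is cued wherever an occurrence of it ends, provided $\beta_u(x_i)>0$.

For $e\in E(u)$, put $r_e(x)=\beta_e(x)/\beta_u(x)$. Then $Q(e)r_e(x)$ is the share of $u$'s weight on $x$ that passes first through $e$. Fix a rate $\eta\in(0,1]$ and a positive prior policy $Q_0$.

**Definition 1.** *(the practice rule)* If $u$ is cued at the set $C$ of positions, it replaces $Q(e)$, for each $e\in E(u)$, by

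$$Q'(e)=\frac{Q(e)+\eta\sum_{i\in C}\big(Q(e)\,r_e(x_i)+\eta\,Q_0(e)\big)}{1+\eta(1+\eta)|C|}. \tag{2}$$

A round may also hold a finite bag of episodes, in which case $C$ ranges over all their positions. The update preserves normalization. It also preserves the **floor** $Q(e)\ge \frac{\eta}{1+\eta}Q_0(e)$, which is our only assumption on the initial policy.

In the n-gram network we take $Q_0(u\to v)$ proportional to $(2|\mathcal A|)^{-|v|}$. Only edges that have matched need be stored, and a round takes $O(|s|\ell^2)$ arithmetic operations.

### 2.4 Why Not Update Only the Winners?

Suppose that only the nodes of the heaviest chain are updated, each giving its whole share in (2) to the edge it used.

**Example 1.** Let every episode be a power of **aab**, and take $\ell\ge3$, $\theta\le1/2$ and $\eta<8^{-\ell-1}$. Begin with the floor on every edge. Node **a** splits its remaining mass equally between **a** and **b**, and all other nodes give theirs to **a**.

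Compare any chain with the letter-by-letter chain. Each longer concept in it is entered with probability at most $\eta$. It displaces at most $\ell+1$ letter steps, each of weight at least $1/8$, apart from the common factor $\theta$. So the letter chain wins, and the update leaves the policy unchanged. The learner forever pays at least $2\log2$ per word more than the interpretation by **aab**, although that concept never matches falsely.

The example isolates winner-only edge updates. It does not model the composition heuristics of Madani's Expedition system.

## 3. The Price of Ambiguity

### 3.1 Problem Formulation

A **window** is any run of consecutive rounds. A **reference** $\mathcal I$ assigns a chain from *start* to some or all episodes of the window. Each of its steps must leave a node at a position where that node is cued. In the n-gram network with match cues, every segmentation into concepts qualifies. The learner never sees the reference.

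Let $n_e$ count the steps of $\mathcal I$ that use edge $e$, and let $n_u$ count those that leave node $u$. Under the policy best suited to it, the reference costs

$$\mathrm{cost}(\mathcal I)=\sum_u\sum_{e\in E(u)}n_e\log\frac{n_u}{n_e}\;-\sum_{\text{steps }(e,z,v)}\log g_e(z,v).$$

**Definition 2.** *(ambiguity)* Let $N_u$ be the number of times $u$ is cued in the window. Then
$$\mathrm{amb}(\mathcal I)=\sum_{u:\,n_u>0}n_u\log\frac{N_u}{n_u}.$$

**Example 2.** Suppose **new** matches 1000 times, and the reference uses it 900 times, the rest being inside words such as "knew". It contributes $\log(10/9)\approx0.105$ per use. Concepts that the reference never uses contribute nothing.

Ambiguity is at most the number of unused cues:
$$\mathrm{amb}(\mathcal I)\le\sum_{u:\,n_u>0}(N_u-n_u). \tag{3}$$

### 3.2 Matching Upper and Lower Bounds

Write $Q_t$ for the policy at the beginning of round $t$.

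**Theorem 1.** *For every network, stream, cueing method, window and reference $\mathcal I$, the practice rule satisfies*
$$\sum \mathrm{cost}_{Q_t}(s)\ \le\ \mathrm{cost}(\mathcal I)+\mathrm{amb}(\mathcal I)+R,\qquad R=D\big(3\eta BN+(B+1/\eta)\Lambda\big).$$
*The sum is over the episodes $s$ that $\mathcal I$ interprets, each in its own round $t$. Here:*

- *$D$ is the number of distinct edges used by $\mathcal I$;*
- *$B$ is its largest number of steps in one round;*
- *$N=\max\{N_u:n_u>0\}$;*
- *$\Lambda$ is the largest value of $\log\frac{2}{\eta Q_0(e)}$ over its edges.*

For a window of $W$ episodes of bounded length and $\eta=W^{-1/2}$, the overhead per episode is $O(D\Lambda/\sqrt W)$. Nothing in the bound depends on what happened before the window. Wrong concepts, however numerous or entrenched, enter only through the logarithm of the prior.

The proof has two parts. Along a reference chain the ratios $r_e$ telescope, so a high cost forces large ratios on reference edges. But every large ratio multiplies an edge probability, and a probability can rise only from the floor to 1.

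Practicing repeatedly on one corpus gives an optimization algorithm.

**Corollary 1.** *Given an explicitly listed network, a corpus $\mathcal C$, cues and $\varepsilon>0$, one can find, in time polynomial in the input size and $1/\varepsilon$, a policy with*
$$\sum_{s\in\mathcal C}\mathrm{cost}_Q(s)\le\min_{\mathcal I}\big\{\mathrm{cost}(\mathcal I)+\mathrm{amb}(\mathcal I)\big\}+\varepsilon,$$
*where $\mathcal I$ ranges over the references that interpret all of $\mathcal C$.*

One might hope to recover part of the ambiguity with a less local algorithm. In general no fixed fraction of it can be recovered.

**Theorem 2.** *Assume $\mathrm P\ne\mathrm{NP}$.*

*(a) For no $\varepsilon\in(0,1)$ does a polynomial-time algorithm always find a policy with*
$$\sum_{s\in\mathcal C}\mathrm{cost}_Q(s)\le\min_{\mathcal I}\big\{\mathrm{cost}(\mathcal I)+(1-\varepsilon)\,\mathrm{amb}(\mathcal I)\big\}+\frac{\varepsilon}{2}|\mathcal C|.$$
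*This holds even if every episode has three symbols and at most two nodes are cued at each position.*

*(b) There is $\gamma>0$ such that no polynomial-time algorithm always attains $\min_{\mathcal I}\{\mathrm{cost}(\mathcal I)+\gamma\,\mathrm{amb}(\mathcal I)\}$ on n-gram networks restricted to a given vocabulary, with match cues.*

### 3.3 Why Compose Concepts?

Long concepts have little ambiguity per symbol. This gives a guarantee with no ambiguity term, in the objective of [M].

A Stop-N-Go policy $P$ gives each concept a distribution over concepts and *stop*, and gives *start* a distribution as well. An episode may be covered by several successive chains. Let $\mathrm{sng}_P(s)$ be the least total surprisal of the edges in such a cover. From the learner's $Q_t$, form a Stop-N-Go policy $\tilde Q_t$ by halving each concept's edge probabilities and giving it stop probability $1/2$.

**Corollary 2.** *Run the practice rule on the n-gram network with match cues, $\ell\ge2$ and $\theta=1-\frac1{2\ell}$. For every window of $W$ episodes with $M$ symbols in all, and every Stop-N-Go policy $P$ whose concepts have length at most $\ell/2$,*
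$$\sum_t\mathrm{sng}_{\tilde Q_t}(s_t)\le\sum_t\mathrm{sng}_P(s_t)+\Big(\frac{11M}{\ell}+3W\Big)\log\ell+R .$$

Here $R$ is the overhead for a reference obtained by composing $P$'s concepts. Its $D$ is bounded independently of $W$, but may be exponential in $\ell$.

### 3.4 Summary and Discussion

- If a good interpretation has low ambiguity, practice approaches its cost from any state.
- Over general networks, the moving average (2) has the best ambiguity coefficient of any efficient algorithm.
- Theorem 2(a) uses edges that can read several strings. For exact-match n-gram vocabularies, the best coefficient lies between $\gamma$ and 1, and we leave its value open.

## 4. Deciphering

A plaintext over an alphabet $\Sigma$ is encoded, line by line, with an unknown prefix code over $\mathcal A$. Let $q=|\mathcal A|\ge2$. Letter $a$ has a codeword of length $L_a\le L\le\ell$, and $\rho=\sum_a q^{-L_a}$ is the Kraft sum. The learner uses the n-gram network with match cues.

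Take a window of $W$ lines with $n$ plaintext letters, and let $\mathcal I$ cut at the codeword boundaries. Then $\mathrm{cost}(\mathcal I)$ is the empirical character-bigram cost of the plaintext, with stops priced by $\theta$.

To score boundaries, sample a chain for the episode in proportion to its weight under $Q_t$. Let $\mathrm{err}_t$ be the expected number of false cuts plus missed boundaries.

**Theorem 3.** *The following hold whatever preceded the window.*

*(a) (cost, any text) Fix the plaintext and the lengths, with $4L\sqrt\rho\le1$. Draw the code uniformly among prefix codes with these lengths. Then $\mathbb E\,\mathrm{amb}(\mathcal I)\le4L\sqrt\rho\,n$, and so*
$$\mathbb E\sum_t\mathrm{cost}_{Q_t}(s_t)\le\mathrm{cost}(\mathcal I)+4L\sqrt\rho\,n+\mathbb ER .$$

*(b) (boundaries, any prefix code) Suppose each line is drawn afresh from a fixed Markov chain on $\Sigma$. After each letter the line ends with probability at least $2\theta$, and this probability may depend on the line so far. Then*
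$$\mathbb E\sum_t\mathrm{err}_t\le\frac{\mathbb E\,\mathrm{amb}(\mathcal I)+\mathbb ER}{\theta}.$$

Adding $r$ to every length of a prefix code gives $\rho\le q^{-r}$. Thus $O(\log(L/\theta\varepsilon))$ redundant symbols per codeword bring the excess cost in (a), and the boundary errors in (b), down to $\varepsilon$ per letter plus overhead.

If the code is comma-free, meaning that codewords never match falsely, the ambiguity is zero. With $\eta=W^{-1/2}$, part (b) then gives $O(\sqrt W\log^2W)$ expected errors in total. Any fixed-length code, such as those in the experiments of [M], also has zero ambiguity if a matching concept $u$ is cued only at multiples of $|u|$.

Correct boundaries also control the cheapest chain. Its cost exceeds $\mathrm{cost}_{Q_t}(s_t)$ by at most the entropy of the sampled cuts. By subadditivity over positions, this entropy is at most $\mathrm{err}_t\log(e|s_t|/\mathrm{err}_t)$.

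Finally, the bounds tolerate contamination, because a reference may skip episodes. Interleave adversarial episodes with $M'$ symbols in total. At most one codeword begins at each position, and *start* is cued once per episode, so the right side of (3) grows by at most $2M'$.

## 5. Related Work

The concept network, moving-average learning of its edges, and the deciphering question come from PGs ([M]; Madani, 2026). Learning from one's own segmentations has a long history (Deligne & Bimbot, 1995; Brent, 1999; Venkataraman, 2001; Goldwater et al., 2009), as does the use of utterance ends as evidence for boundaries. The general theory of online EM gives convergence to stationary points (Cappé & Moulines, 2009). Rule (2) can be read as online EM with each state's posterior occupancy replaced by its cue. We know of no earlier global guarantee of this kind on arbitrary streams.

Two ideas in Theorem 1 are borrowed. The first is to run a learner at every decision point, regardless of whether one's own policy reaches it, and to add up the local regrets. This underlies counterfactual regret minimization (Zinkevich et al., 2007) and online MDPs (Even-Dar et al., 2009); see also Kakade & Langford (2002). The second is the update at a single node, which is a batched form of Soft-Bayes (Orseau et al., 2017) with fixed share (Herbster & Warmuth, 1998). Our potential argument follows that of Soft-Bayes. What we add is the guarantee for hidden interpretations, the ambiguity term, and its optimality. Daumé (2009) relates policy learning to EM in a different way.

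Other positive results for hidden-state models assume a generating model with distinguishable states or anchors (Clark & Thollard, 2004; Stratos et al., 2016; Clark & Fijalkow, 2020). Zero ambiguity resembles an anchor condition, but ambiguity is a graded property of one interpretation of one sequence. Universal compressors (Ziv & Lempel, 1978; Willems et al., 1995) have guarantees in the spirit of Corollary 2, but they neither train a given concept network nor locate its boundaries.

Training probabilistic automata is known to be hard (Abe & Warmuth, 1992). Theorem 2(a) locates an exact threshold, using the standard long-code decoding argument (Bellare et al., 1998; Håstad, 2001).

## 6. Summary

Learning only from winning interpretations can preserve an error forever. When every matching concept practices, the effect of the past on cost is bounded. What remains is the ambiguity of the interpretation to be learned, which in general no efficient learner can avoid. These results concern rule (2), and whether Expedition's own heuristics share them is open. Boundary recovery for non-Markov text is a natural next problem.

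## Appendix A. More on the Practice Rule

**Lemma 1.** *For $y,z>0$, we have $1+\log y\le(1+1/z)\log(1+zy)$.*

*Proof.* The derivative in $y$ of $(1+1/z)\log(1+zy)-\log y$ is $\frac{y-1}{y(1+zy)}$, so the minimum is at $y=1$. There the claim is $\log(1+z)\ge z/(1+z)$. $\square$

### A.1 Proof of Theorem 1

For a reference step $j$, let $r_j$ be the ratio $r_e(x)$ for its edge $e$ and remaining string $x$, under the policy of its round. Let $g_j$ be its match probability. Both are positive.

*Step 1 (telescoping).* Suppose step $j$ leaves $u$ with $x$ remaining and reaches $v$ with $x'$ remaining. By (1), $r_j\ge g_j\beta_v(x')/\beta_u(x)$. Multiplying along the chain of an episode $s$ gives
$$\mathrm{cost}_{Q_t}(s)\le\sum_j\log r_j-\sum_j\log g_j. \tag{4}$$

*Step 2 (an edge cannot grow forever).* Fix $e\in E(u)$ with $n_e>0$. Let $C_t$ be the set of positions where $u$ is cued in round $t$, and put $S_t=\sum_{i\in C_t}r_e(x_i)$. By (2),
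$$Q_{t+1}(e)\ge Q_t(e)\,\frac{1+\eta S_t}{1+\eta(1+\eta)|C_t|}.$$
The edge enters the window with probability at least $\exp(-\Lambda)$ and leaves it with probability at most 1. Hence
$$\sum_t\log(1+\eta S_t)\le\Lambda+\eta(1+\eta)N_u. \tag{5}$$

*Step 3 (bounding the ratios).* Put $a=n_e/N_u\le1$. For each step $j$ that uses $e$, Lemma 1 with $y=ar_j$ and $z=\eta B/a$ gives
$$1+\log(ar_j)\le\Big(1+\frac a{\eta B}\Big)\log(1+\eta Br_j).$$
In round $t$ there are at most $B$ such steps, at distinct positions of $C_t$. Pad their ratios with zeros to $B$ terms. By concavity,
$$\sum_{j\text{ in round }t}\log(1+\eta Br_j)\le B\log(1+\eta S_t).$$
Summing over rounds and applying (5),
$$n_e+\sum_{j\text{ using }e}\log(ar_j)\le\Big(B+\frac a\eta\Big)\big(\Lambda+\eta(1+\eta)N_u\big).$$
Since $aN_u=n_e$ and $\eta\le1$, this gives
$$\sum_{j\text{ using }e}\log r_j\le n_e\log\frac{N_u}{n_e}+\eta n_e+2\eta BN_u+(B+1/\eta)\Lambda\le n_e\log\frac{N_u}{n_e}+\frac RD.$$
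Write $\log\frac{N_u}{n_e}=\log\frac{n_u}{n_e}+\log\frac{N_u}{n_u}$, sum over the $D$ edges, and substitute into the sum of (4) over episodes. $\square$

### A.2 Proof of Corollary 1

Let $S$ be the input size. Use a uniform prior and $\eta=W^{-1/2}$, and present the whole corpus in each of $W$ rounds. Repeating a reference $W$ times multiplies its cost and its ambiguity by $W$. We have $D,B\le S$ and $N\le SW$, so $R/W=O(S^3\log(SW)/\sqrt W)$. This is below $\varepsilon$ for polynomial $W$. Return the policy of the cheapest round.

Because of the floor, rounding the policy to $O(\log SW)$ bits in each round changes each probability by a factor of at most $1\pm W^{-2}$. This adds only $O(1)$ to the right side of (5), so the bit complexity is polynomial too. $\square$

### A.3 Proof of Corollary 2

Let $L=\lfloor\ell/2\rfloor$. Absorb restarts into edges by setting $\bar P(v\mid start)=P(start\to v)$ and
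$$\bar P(v\mid u)=P(u\to v)+P(u\to stop)P(start\to v).$$
The rows of $\bar P$ sum to at most 1. The concept sequence of $P$'s best cover of $s$ has $\bar P$-surprisal at most $\mathrm{sng}_P(s)$.

Group this sequence from left to right, closing a group as soon as its length exceeds $\ell-L$ or the episode ends. Each group has length at most $\ell$. Concatenating within groups gives a reference $\mathcal I$, with $n'\le2M/\ell$ groups that are not last in their episode.

*Cost.* Define
$$Q(U\to V)=\frac1{L\ell}\sum_u\ \sum_{v_1\cdots v_j=V}\bar P(v_1\mid u)\,\bar P(v_2\mid v_1)\cdots\bar P(v_j\mid v_{j-1}).$$
Here $u$ ranges over the at most $L$ concepts of $P$ that are suffixes of $U$, and $u=start$ if $U=start$. Since $j\le\ell$, each row sums to at most 1. Adding the match costs, with $\theta\ge3/4$,
$$\mathrm{cost}(\mathcal I)\le\sum_t\mathrm{sng}_P(s_t)+(n'+W)\log(L\ell)+n'\log(2\ell)+W\log\tfrac43.$$

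*Ambiguity.* The start node contributes zero. The non-final groups have at most $L$ different lengths, so at most $L$ of them are cued at any position. By the log-sum inequality,
$$\mathrm{amb}(\mathcal I)\le n'\log\frac{eML}{n'}\le\frac{2M}\ell\log\frac{eL\ell}2,$$
because the middle expression increases for $n'\le ML$.

*The cheapest chain.* Suppose a chain with $k$ concepts has edge product $p$. Its weight is at most $p(2\ell)^{-(k-1)}$ under $Q_t$, and is $p2^{-k}$ under $\tilde Q_t$. Summing over sets of cuts,
$$\beta_{start}(s)\le2(1+1/\ell)^{|s|}\exp(-\mathrm{sng}_{\tilde Q_t}(s)).$$
Thus $\mathrm{sng}_{\tilde Q_t}(s)\le\mathrm{cost}_{Q_t}(s)+\log2+|s|/\ell$.

Apply Theorem 1 and use $L\le\ell/2$. Apart from $R$, the extra terms total at most
$$\frac{2M}\ell\Big(5\log\ell+\tfrac32-\log4\Big)+W\Big(2\log\ell+\log\tfrac43\Big)\le\Big(\frac{11M}\ell+3W\Big)\log\ell.\qquad\square$$

## Appendix B. More on Hardness

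### B.1 Proof of Theorem 2(a)

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a bipartite multigraph whose edges $c=(x,y)$, called constraints, carry maps $\pi_c:[J]\to[J]$. A labeling $\lambda$ satisfies $c$ if $\pi_c(\lambda(x))=\lambda(y)$. For every $\delta>0$ there is a constant $J$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\delta$ of the constraints. Take $\delta=(\varepsilon/6)^2$.

*Construction.* For each constraint $c=(x,y)$ and each $f:[J]\to\{\pm1\}$, the corpus has the three-symbol episode
$$\langle y,f\rangle\ \langle x\rangle\ \langle c,f\rangle.$$
Let $m$ be the number of episodes. Each match model is uniform over the pairs listed for it:

- *start* has one edge. It reads any $\langle y,f\rangle$ and moves to the concept $Y_{y,f}$.
- $Y_{y,f}$ has edges $b\in\{\pm1\}$. Edge $b$ reads any $\langle x\rangle$ and moves to the concept $X_{x,b}$.
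- $X_{x,b}$ has edges $a\in[J]$. Edge $a$ reads any $\langle c,f\rangle$ with $c$ incident to $x$ and $f(\pi_c(a))=b$, and stops.

An edge of the last kind can read $\deg(x)2^{J-1}$ symbols, whatever $a$ and $b$ are. So all chains for an episode $s$ have the same product $g(s)$ of match probabilities. Put $c_0=-\sum_s\log g(s)$.

Cue *start* at position 0, $Y_{y,f}$ after $\langle y,f\rangle$, and both $X_{x,\pm1}$ after $\langle x\rangle$, whenever $\beta>0$.

For any policy, $\beta_{start}(s)=g(s)p(s)$, where
$$p(s)=\sum_{b}\sum_aQ(Y_{y,f},b)\,Q(X_{x,b},a)\,\frac{1+bf(\pi_c(a))}2 .$$
Let $\bar p$ be the mean of $p(s)$ over the corpus. By Jensen's inequality,
$$\sum_s\mathrm{cost}_Q(s)\ge c_0-m\log\bar p. \tag{6}$$

*Satisfiable instances.* Let $\lambda$ satisfy every constraint. Let $\mathcal I$ take edge $f(\lambda(y))$ at $Y_{y,f}$ and edge $\lambda(x)$ at $X_{x,b}$. These chains are valid. Each node uses at most one edge, so $\mathrm{cost}(\mathcal I)=c_0$.

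The start node and the nodes $Y_{y,f}$ are used whenever they are cued. Node $X_{x,b}$ is used in exactly half of the episodes containing $\langle x\rangle$. So $\mathrm{amb}(\mathcal I)\le m\log2$. By (6), a policy meeting the stated guarantee has
$$\bar p\ge\tfrac12\exp\big(\varepsilon(\log2-\tfrac12)\big)>\tfrac12(1+\sqrt\delta).$$

*Instances of value at most $\delta$.* Take any policy. Define
$$F_y(f)=Q(Y_{y,f},1)-Q(Y_{y,f},-1),\qquad \hat F_y(j)=\mathbb E_f[F_y(f)f(j)],$$
with $f$ uniform. The functions $f\mapsto f(j)$ are orthonormal and $|F_y|\le1$, so $\sum_j\hat F_y(j)^2\le1$.

Let $\nu_x$ be the average of the edge distributions of $X_{x,1}$ and $X_{x,-1}$. Substituting $Q(Y_{y,f},b)=(1+bF_y(f))/2$ and averaging over $f$ gives
$$\bar p=\tfrac12+\tfrac12\,\mathbb E_{c}\,\mathbb E_{a\sim\nu_x}\hat F_y(\pi_c(a)).$$
Independently label each $x$ according to $\nu_x$, and each $y$ by $j$ with probability at least $\hat F_y(j)^2$. The expected fraction of satisfied constraints is at least $\mathbb E_c\mathbb E_a\hat F_y(\pi_c(a))^2$, which is therefore at most $\delta$. By Cauchy–Schwarz, $\bar p\le\frac12(1+\sqrt\delta)$.

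Computing $\bar p$ for the returned policy thus distinguishes the two cases. $\square$

### B.2 Proof of Theorem 2(b)

For some $\gamma_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\gamma_0$ of the edges monochromatic (Petrank, 1994; Feige et al., 2002). Take $\gamma=\gamma_0/2$, and let the graph have $m$ vertices.

A vertex $v$ with incident edges $e_1,\dots,e_5$ gives one episode. It consists of the symbols
$$\langle v,0\rangle,\langle e_1\rangle,\langle v,1\rangle,\dots,\langle e_5\rangle,\langle v,5\rangle,$$
separated by $\#\#$. For each such symbol $x$ and each color $c\in\{0,1,2\}$, the vocabulary contains $[x,c]=\#^{2-c}x\#^c$. The left padding is omitted for $\langle v,0\rangle$ and the right padding for $\langle v,5\rangle$. Each episode then has exactly three chains, one per color. Put
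$$c_0=m\log m-m\log\big(\theta(1-\theta)^{10}\big).$$

A proper coloring gives a reference that uses no concept twice, so its cost is $c_0$. Its $5m$ concepts of the form $[\langle e\rangle,c]$ are each cued twice, and no other node contributes ambiguity. Its ambiguity is therefore $5m\log2$.

Now take any policy. Let $p_v$ be the total probability of the three start edges of $v$'s episode, and put
$$t(v,c)=\prod_{i=1}^5Q\big([\langle e_i\rangle,c]\to[\langle v,i\rangle,c]\big).$$
Color each $v$ by a maximizer $c_v$ of $t(v,\cdot)$. Its episode has total weight at most $\theta(1-\theta)^{10}p_v\,t(v,c_v)$.

Since $\sum_vp_v\le1$, we have $-\sum_v\log p_v\ge m\log m$. Each monochromatic graph edge puts into $\prod_vt(v,c_v)$ the probabilities of two different out edges of one concept, whose product is at most $1/4$. If a fraction $\phi$ of the $5m/2$ graph edges is monochromatic, the policy thus costs at least $c_0+\phi\cdot5m\log2$.

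On a 3-colorable graph, the stated guarantee would yield a coloring with $\phi\le\gamma<\gamma_0$, which distinguishes the two cases. $\square$

## Appendix C. More on Deciphering

### C.1 Proof of Theorem 3(a)

By (3), it suffices to count false matches. A false match is a pair consisting of a letter $a$ and a ciphertext interval of length $L_a$ that spells $a$'s codeword without being a true occurrence of $a$. Fix a letter and an interval of that length that is not a true occurrence.

*Independent codewords.* Suppose first that all symbols of all codewords are independent and uniform. A match imposes $L_a$ equalities between these variables. Draw an arrow from the $i$th variable of $a$ to the variable at the $i$th place of the interval. The match has probability $q^{-k}$, where $k$ is the number of edges in a spanning forest of this graph. There are no loops, since a loop would align the interval with a true occurrence. Out-degrees are at most one, so any cycle is directed and lies among $a$'s variables.

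- If the interval overlaps at most one true occurrence of $a$, all arrows among $a$'s variables shift the index by the same nonzero amount. There is no cycle, so $k=L_a$. There are at most $nL$ such intervals.
- Otherwise the interval begins inside an occurrence of $a$, so there are at most $L$ such intervals per occurrence. Each of $a$'s variables lies in a component of size at least two. Hence $k\ge L_a/2$ and $q^{-k}\le\sqrt\rho$.

The expected number of false matches is at most $nL\rho+nL\sqrt\rho\le2nL\sqrt\rho$.

*A uniform prefix code.* Choose codewords in order of length, each uniformly among the strings having no earlier codeword as a prefix. The number of choices for $a$ does not depend on the earlier choices, and is at least $(1-\rho)q^{L_a}$. So the resulting code is uniform. Moreover, an event involving $j$ codewords has probability at most $(1-\rho)^{-j}$ times its probability in the independent model. A match involves at most $L+1$ codewords, and $(1-\rho)^{-(L+1)}\le2$.

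Thus $\mathbb E\,\mathrm{amb}(\mathcal I)\le4nL\sqrt\rho$, and Theorem 1 completes the proof. $\square$

### C.2 Proof of Theorem 3(b)

Consider an encoded line $s$ with $K$ letters. Let $\mu(s)$ be the Markov probability of those letters. Let $h_i\ge2\theta$ be the probability of ending after the first $i$ of them. The line has probability
$$\Pr(s)=\mu(s)\,h_K\prod_{i<K}(1-h_i).$$
Under the policy given by the Markov chain, its true chain has weight $w^*(s)=\mu(s)\,\theta(1-\theta)^{K-1}$.

**Lemma 2.** *For every positive policy $Q$,*
$$\theta\,\mathbb E[\mathrm{err}]\le\mathbb E\big[\mathrm{cost}_Q(s)+\log w^*(s)\big].$$

*Proof.* Let a chain $\tau$ for $s$ have $f$ false cuts, $j$ missed boundaries, and edge product $Q(\tau)$. It has $K+f-j$ concepts, so its weight is $w(\tau)=Q(\tau)\,\theta(1-\theta)^{K+f-j-1}$. Summing over lines of positive probability, define
$$Z=\sum_s\Pr(s)\sum_\tau\frac{w(\tau)}{w^*(s)}(1-\theta)^{-(f+j)}=\sum_s\sum_\tau Q(\tau)\,(1-\theta)^{-2j}\,h_K\prod_{i<K}(1-h_i).$$
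At each missed boundary use $1-h_i\le(1-\theta)^2$. This gives
$$Z\le\sum_s\sum_\tau Q(\tau)\,h_K\prod_{\substack{i<K\\ \tau\text{ cuts after letter }i}}(1-h_i). \tag{7}$$

Consider the following experiment. Generate concepts from *start* according to $Q$, ignoring the stop probability $\theta$. After each concept, check whether the text so far encodes a possible beginning of a line, as a whole number of codewords. If it does, halt with the source's ending probability for those letters.

Because the code is prefix-free, a prefix of $s$ is a concatenation of codewords exactly when it ends at a true boundary of $s$. So each term of (7) is the probability that the experiment halts having generated $\tau$. These events are disjoint, and hence $Z\le1$.

Now draw $s$ from the source, and draw $\tau$ with probability $w(\tau)/\beta_{start}(s)$. Then
$$Z=\mathbb E\Big[\frac{\beta_{start}(s)}{w^*(s)}(1-\theta)^{-(f+j)}\Big].$$
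Jensen's inequality and $-\log(1-\theta)\ge\theta$ give the lemma. All expectations are finite, since the logarithms are $O(K)$ and $K$ has a geometric tail. $\square$

The policy $Q_t$ is fixed before $s_t$ is drawn, so Lemma 2 applies in every round, conditionally on the past. Also $\mathrm{cost}(\mathcal I)\le-\sum_t\log w^*(s_t)$, because $\mathrm{cost}(\mathcal I)$ uses the best policy for $\mathcal I$. By Theorem 1,
$$\theta\,\mathbb E\sum_t\mathrm{err}_t\le\mathbb E\Big[\sum_t\mathrm{cost}_{Q_t}(s_t)-\mathrm{cost}(\mathcal I)\Big]\le\mathbb E\,\mathrm{amb}(\mathcal I)+\mathbb ER.\qquad\square$$

For the rate quoted in Sect. 4, note that $D\le|\Sigma|^2+|\Sigma|$, $\Lambda\le\log(2/\eta)+L\log(2q)$ and $N\le LBW$. The geometric tails give $\mathbb EB^2=O(\theta^{-2}\log^2W)$. With $\eta=W^{-1/2}$, and with $\Sigma$, $q$, $L$ and $\theta$ fixed, it follows that $\mathbb ER=O(\sqrt W\log^2W)$.
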